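\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\title{Model Reference Control Allocation for Constrained Systems\\
with a Sharp Closed Loop Stability Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst case price of not knowing the effectiveness of saturating actuators. The plant is linear and otherwise known, its state is measured exactly, the effectiveness is constant, and a matched disturbance takes values in a known symmetric convex set. A single controller is constructed which reproduces, to any accuracy, every convex closed loop guarantee that a controller knowing the effectiveness can give against disturbances $c$ times larger. Such guarantees include boundedness and reference tracking. With $N$ distinct actuator directions, every $c>3-2/N$ is sufficient. For a Euclidean disturbance bound, every $c>1+\sqrt2$ is sufficient. Neither constant can be lowered, over the respective class of plants, by any deterministic controller. The design uses one arbitrarily short start-up test. It needs no persistent excitation, no lower bound on the effectiveness and no minimum phase assumption.
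\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$\Lambda$, $\Lambda^0$ & Effectiveness matrices of the plant and of the reference model.\\
$U$, $D$ & Sets of admissible actuator inputs and disturbances.\\
$h_\Lambda$, $h_D$ & Support functions of the attainable set $B\Lambda U$ and of $D$.\\
$N$ & Number of distinct lines spanned by the columns of $B$.\\
$J$ & James constant of the norm $h_D$.\\
$\Sigma$ & Set of test inputs.\\
$\mathcal T$ & Task, that is, the set of acceptable state trajectories.\\
$\mathcal R_c(\Lambda)$ & Initial states from which $\mathcal T$ is achievable against $cD$ when $\Lambda$ is known.
\end{tabular}

\section{Introduction}

In an over-actuated system, a control allocator decides how the available actuators share the effort requested by a controller. The main approaches use the geometry of the attainable set and generalized inverses \cite{Dur93}, optimization \cite{Bod02,Har05}, or auxiliary dynamics \cite{Zac09,TjoJoh08}. They are reviewed in \cite{JohFos13}.

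Redundancy matters most after a fault, when the effectiveness of the actuators is uncertain. The allocator of \cite{Alw08} uses a fault estimate, and that of \cite{CasGar10} identifies the faults with the help of a dither. Tohidi, Yildiz and Kolmanovsky \cite{TYK19} introduced a model reference adaptive allocator which respects magnitude limits without estimating the faults. They bounded the allocation error and proved closed loop stability and tracking with a sliding mode outer loop. These results are developed in \cite{TYK20,TYK23}, and rate limits are added to the allocator in \cite{TY20}. The closed loop guarantee of \cite{TYK19} requires stable internal dynamics, an effectiveness above a threshold $\gamma$ for \emph{every} actuator, and an initial state in a region obtained from norm estimates. Sufficient conditions for stability or tracking under saturation are also known in adaptive control \cite{KarAnn94} and, for a scalar loss of effectiveness, in prescribed performance control \cite{DGB26}. They do not say how much of the capability of a general multi-actuator plant can be retained when its faults are unknown.

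This paper answers that question for linear plants with exact state measurement, constant effectiveness $\Lambda$ and matched disturbances in a known symmetric convex set $D$. Let $\mathcal R_c(\Lambda)$ be the set of all initial states from which some controller, knowing $\Lambda$ and measuring the disturbance, achieves a given convex task against disturbances in $cD$. We construct one controller, independent of $\Lambda$, which achieves the task to any prescribed accuracy against $D$, from all of $\mathcal R_c(\Lambda)$ and for all $\Lambda$ simultaneously, provided that
\begin{equation}\label{eq:c}
c>1+\Big(1-\frac1N\Big)J
\end{equation}
(Theorem~\ref{thm:main}). Here $N$ counts the actuator directions, $J\le2$ depends only on the shape of $D$, and $J\le\sqrt2$ for a ball. Total failures and unstable internal dynamics are allowed. Conversely, for cubes and balls we give plants on which no deterministic controller ignorant of $\Lambda$ can even keep the state bounded if the factor is too small (Theorem~\ref{thm:lower}). Hence the optimal factor is exactly $3-2/N$ for the class of plants with $N\ge2$ directions. It is exactly $1+\sqrt2$ for the class of all plants with the Euclidean disturbance bound used in \cite{TYK19}.

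Several ingredients come from other work. Steering a plant toward a simulated model, while the disturbance input of the model steers it toward the plant, is the control with a guide of Krasovskii and Subbotin \cite{KraSub88}. Short test actions are used against functionally constrained disturbances in \cite{Ser14}, following \cite{Kry91}. Combining known-model controllers with a choice among the models consistent with the data is the method of \cite{Ho21}, which bounds the number of mistakes and the size of the state. Worst case adaptive performance is studied through an $\ell_2$ gain in \cite{Ran20} and is computed exactly for a scalar problem in \cite{Ho26}. A factor $3$ also arises, from a similar triangle inequality, in hypothesis selection \cite{BKM19}. What is new here, to our knowledge, is the comparison with $\mathcal R_c(\Lambda)$, the model selection rule that gives \eqref{eq:c}, and the matching lower bounds.

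The stronger guarantee has costs. Unlike \cite{TYK19}, the design forms a set estimate of $\Lambda$, once, at start-up. It takes the controllers for known $\Lambda$ as given. Rate limits are not treated, and exact asymptotic tracking uses a gain and a sampling rate that grow with time.

Section 2 contains notation and two lemmas. Section 3 presents the allocator, and Section 4 the selection of its reference model. The closed loop theorem and its converse are proved in Section 5. Section 6 treats an aircraft example, and Section 7 concludes.

\section{Background}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\mathbf e_k$ is the $k$th coordinate vector. The support function of a compact convex set $K$ is $h_K(p)=\max_{z\in K}p^Tz$. Support functions add under Minkowski addition, and $K\subset K'$ holds exactly when $h_K\le h_{K'}$ \cite{Roc70}.

Let $B=[b_1,\dots,b_m]\in\R^{r\times m}$ have rank $r$ and no zero column, and let $N\le m$ be the number of distinct lines $\R b_i$. Put $U=[-1,1]^m$. An \emph{effectiveness matrix} is a matrix $\Lambda=\mathrm{diag}(\lambda)$ with $\lambda\in[0,1]^m$. The attainable set $B\Lambda U$ has the support function
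\begin{equation}\label{eq:h}
h_\Lambda(p)=\sum_{i=1}^m\lambda_i|b_i^Tp|.
\end{equation}
Let $D=-D\subset\R^r$ be compact and convex, with nonempty interior. Then $h_D$ is a norm, whose James constant \cite{GaoLau90} is
\begin{equation}\label{eq:J}
J=\max\big\{\min\{h_D(p+p'),h_D(p-p')\}:\ h_D(p)=h_D(p')=1\big\}.
\end{equation}
The triangle inequality gives $J\le2$. For $r\ge2$, a cube has $J=2$, as the pair $\mathbf e_1,\mathbf e_2$ shows, and a ball has $J=\sqrt2$ by the parallelogram law.

With $\sat(s)=\max\{-1,\min\{1,s\}\}$ and $\varepsilon>0$, define $\phi_\varepsilon:\R^r\to U$ by
\begin{equation}\label{eq:phi}
\phi_\varepsilon(p)_i=-\sat(b_i^Tp/\varepsilon),\qquad i=1,\dots,m.
\end{equation}
This familiar boundary layer law is nearly extremal for all effectiveness matrices at once.

\begin{lemma}\label{lem:phi}
For every effectiveness matrix $\Lambda$ and every $p$, we have $p^TB\Lambda\phi_\varepsilon(p)\le-h_\Lambda(p)+m\varepsilon$.
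\end{lemma}
\begin{proof}
Apply $s\,\sat(s/\varepsilon)\ge|s|-\varepsilon$ to $s=b_i^Tp$, multiply by $\lambda_i\in[0,1]$, and sum over $i$.
\end{proof}

Let $\Sigma=\{\sign(B^Tp):\ b_i^Tp\ne0\text{ for all }i\}\subset\{-1,1\}^m$, with signs taken element-wise.

\begin{lemma}\label{lem:lip}
Let $\mu>0$ and suppose that
\begin{equation}\label{eq:close}
B(\Lambda-\Lambda')\sigma\in2\mu D\qquad\text{for all }\sigma\in\Sigma.
\end{equation}
Then, for all $p,p'$, the function $f=h_\Lambda-h_{\Lambda'}$ satisfies
\[
|f(p)-f(p')|\le2\mu\min\{h_D(p+p'),h_D(p-p')\}.
\]
\end{lemma}
\begin{proof}
By continuity we may assume that neither point lies on a hyperplane $b_i^\perp$. The segment joining them then meets these hyperplanes at finitely many points. At its other points, $\nabla f=B(\Lambda-\Lambda')\sigma$ for some $\sigma\in\Sigma$, so $|(p-p')^T\nabla f|\le2\mu h_D(p-p')$. Integration along the segment gives $|f(p)-f(p')|\le2\mu h_D(p-p')$. Since $f$ is even, $p'$ may be replaced by $-p'$.
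\end{proof}

\section{Model Reference Control Allocation}

We study the plant of \cite{TYK19},
\begin{equation}\label{eq:plant}
\dot x=Ax+B_v(B\Lambda u+\bar d),\qquad x(0)=x_0\in\R^n,\qquad u(t)\in U,
\end{equation}
with the symmetric actuator limits absorbed into the columns of $B$. The effectiveness matrix $\Lambda$ is unknown. In this section it may be any measurable function of time.

\begin{assumption}\label{as:plant}
The matrices $A$, $B_v$ and $B$ are known, $B$ is as in Section 2, $B_v\in\R^{n\times r}$ has rank $r$, and $(A,B_v)$ is stabilizable. The state is measured exactly.
\end{assumption}

\begin{assumption}\label{as:d}
The disturbance $\bar d$ is measurable, with values in a known set $D$ as in Section 2.
\end{assumption}

We first record what the law \eqref{eq:phi} gives for the filtered allocation error of \cite{TYK19}, which obeys
\begin{equation}\label{eq:filter}
\dot e_a=A_me_a+B\Lambda u+\bar d-v.
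\end{equation}
Here $v$ is the virtual control and $A_m$ is Hurwitz. Let $A_m^TP_m+P_mA_m=-I$.

\begin{theorem}\label{thm:alloc}
Let $u=\phi_\varepsilon(P_me_a)$. Suppose that the distance from $v(t)-\bar d(t)$ to $B\Lambda(t)U$ is at most $\delta$ for almost all $t$. Then $V_a=e_a^TP_me_a$ satisfies
\[
V_a(t)\le V_a(0)\exp\Big(-\frac{t}{2\|P_m\|}\Big)+4\|P_m\|\big(\|P_m\|^2\delta^2+m\varepsilon\big).
\]
\end{theorem}
\begin{proof}
Put $p=P_me_a$. Since $B\Lambda U$ is symmetric, $p^T(\bar d-v)\le h_\Lambda(p)+\delta\|p\|$. By Lemma~\ref{lem:phi} and Young's inequality,
\[
\dot V_a\le-\|e_a\|^2+2\delta\|P_m\|\|e_a\|+2m\varepsilon
\le-\frac{V_a}{2\|P_m\|}+2\|P_m\|^2\delta^2+2m\varepsilon.
\]
Integration gives the claim.
\end{proof}

\begin{remark}
In contrast with \cite[Theorems 1--3]{TYK19}, this bound involves no ideal parameter and no projection set, and $\Lambda$ may vary. If $v(t)\in B\Lambda(t)U$, one may take $\delta=\sup_t\|\bar d(t)\|$. If $v(t)-\bar d(t)\in B\Lambda(t)U$, one may take $\delta=0$.
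\end{remark}

For the closed loop analysis we replace the filter by a copy of the possibly unstable plant,
\begin{equation}\label{eq:model}
\dot x_m=Ax_m+B_vv.
\end{equation}
The error $e=x-x_m$ satisfies
\begin{equation}\label{eq:err}
\dot e=Ae+B_v\zeta,\qquad \zeta=B\Lambda u+\bar d-v.
\end{equation}
By stabilizability, the Riccati equation $A^TP+PA-PB_vB_v^TP=-I$ has a positive definite solution. Define
\[
V=e^TPe,\qquad p=B_v^TPe,\qquad \beta_0=\frac1{2\|P\|}.
\]

\begin{theorem}\label{thm:follow}
Let $\eta,Z>0$, $0\le\beta\le\beta_0$, and $\varepsilon(t)=\varepsilon_0\exp(-\beta t)$, where
\begin{equation}\label{eq:R}
R=\frac{2(\eta+Z+m)}{\beta_0},\qquad 0<R\varepsilon_0\|B_v^TPB_v\|<4\eta^2.
\end{equation}
Suppose that, almost everywhere on $[t_a,t_b]\subset[0,\infty)$, we have $u=\phi_{\varepsilon(t)}(\hat p)$ for a measurable signal $\hat p$, and
\begin{equation}\label{eq:margin}
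\|\hat p-p\|\le\varepsilon(t),\qquad \|\zeta\|\le Z,\qquad
\hat p^T(\bar d-v)\le h_\Lambda(\hat p)-\eta\|\hat p\|.
\end{equation}
If $V(t_a)\le R\varepsilon(t_a)$, then $V(t)\le R\varepsilon(t)$ on $[t_a,t_b]$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:phi} and the last condition in \eqref{eq:margin} give $\hat p^T\zeta\le-\eta\|\hat p\|+m\varepsilon$. The first two conditions then give $p^T\zeta\le-\eta\|p\|+(\eta+Z+m)\varepsilon$. Therefore
\[
\dot V=-\|e\|^2+\|p\|^2+2p^T\zeta\le-2\beta_0V+\|p\|(\|p\|-2\eta)+\beta_0R\varepsilon.
\]
Since $\beta\le\beta_0$, the function $W=V-R\varepsilon$ satisfies $\dot W\le-2\beta_0W$ at almost all times at which $\|p\|\le2\eta$. Let $t^*\le t_b$ be the largest time such that $W\le0$ on $[t_a,t^*]$. By \eqref{eq:R},
\[
\|p(t^*)\|^2\le\|B_v^TPB_v\|V(t^*)<4\eta^2.
\]
If $t^*<t_b$, the differential inequality holds on a right neighborhood of $t^*$ and gives $W\le0$ there. This contradicts the choice of $t^*$.
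\end{proof}

\begin{remark}
Theorem~\ref{thm:follow} covers the closed loop situation of \cite{TYK19} whenever the input bound there holds with some slack. In that design, each $v$ in a box $|v_i|\le M_i$ gives an admissible input $\theta_v^Tv$, and $d(v)=B\Lambda\theta_v^Tv-v+\bar d$ satisfies $|d_i(v)|\le\rho_i$. If $|v'_i|\le M_i-\rho_i$ for all $i$, the map $v\mapsto v'-d(v)$ sends the box into itself. A Brouwer fixed point then shows that $v'-\bar d\in B\Lambda U$. Hence the last condition in \eqref{eq:margin} holds for every $\hat p$ if $x_m$ is the sliding motion of \cite{TYK19} and its virtual input satisfies $|v_i|\le M_i-\rho_i-\eta$.
\end{remark}

\section{Determination of the reference model}

From now on $\Lambda$ is constant, unless stated otherwise. The reference model will be given its own effectiveness matrix $\Lambda^0$. This matrix must be strong enough for the model to complete the task, and weak enough for the plant to follow the model. It is found in three steps.

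\medskip\noindent\textbf{Step 1}

We first describe the matrices for which the task can be completed.

\begin{definition}
A \emph{task} is a set $\mathcal T$ of continuous functions $[0,\infty)\to\R^n$. For $c>0$, an \emph{informed controller} for $(\Lambda,x_0,c)$ is a map $\mathcal K$ from measurable signals $w:[0,\infty)\to cD$ to measurable signals $[0,\infty)\to U$ with two properties:
\begin{enumerate}
\item[(i)] if $w=w'$ almost everywhere on $[0,t]$, then $\mathcal K(w)=\mathcal K(w')$ almost everywhere on $[0,t]$;
\item[(ii)] for every $w$, the solution of \eqref{eq:plant} with $u=\mathcal K(w)$ and $\bar d=w$ belongs to $\mathcal T$.
\end{enumerate}
The set of $x_0$ for which such a map exists is denoted by $\mathcal R_c(\Lambda)$.
\end{definition}

An informed controller may depend on $\Lambda$ and on the present disturbance, and no structure is imposed on it. Boundedness, convergence to zero, asymptotic tracking and convex state constraints all define convex tasks, as do their intersections. For fixed $x_0$, put
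\[
\Omega_c=\{\Lambda:\ x_0\in\mathcal R_c(\Lambda)\}.
\]

\begin{lemma}\label{lem:convex}
If $\mathcal T$ is convex, then $\Omega_c$ is convex.
\end{lemma}
\begin{proof}
Let $\mathcal K',\mathcal K''$ be informed controllers for $\Lambda',\Lambda''$, and let $\Lambda=s\Lambda'+(1-s)\Lambda''$ with $0<s<1$. Set
\begin{equation}\label{eq:mix}
\mathcal K(w)_i=\frac{s\lambda_i'\mathcal K'(w)_i+(1-s)\lambda_i''\mathcal K''(w)_i}{\lambda_i}
\end{equation}
if $\lambda_i>0$, and $\mathcal K(w)_i=0$ otherwise. This input lies in $U$ and satisfies (i). By linearity, the resulting trajectory is a convex combination of two members of $\mathcal T$.
\end{proof}

\noindent\textbf{Step 2}

A start-up test now discards some members of $\Omega_c$. Divide $[0,\tau]$ into $|\Sigma|$ equal intervals. On the interval $[s,s']$ assigned to $\sigma\in\Sigma$, apply $u=\sigma$ and record
\[
y_\sigma=\frac1{s'-s}(B_v^TB_v)^{-1}B_v^T\Big(x(s')-x(s)-A\int_s^{s'}x(t)\,dt\Big).
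\]
Then $y_\sigma-B\Lambda\sigma$ is an average of $\bar d$, so it lies in $D$. Define
\begin{equation}\label{eq:S}
S=\{\Lambda'\in\Omega_c:\ y_\sigma-B\Lambda'\sigma\in D\text{ for all }\sigma\in\Sigma\}.
\end{equation}
The set $S$ contains the true $\Lambda$ whenever $x_0\in\mathcal R_c(\Lambda)$. Any two of its members satisfy \eqref{eq:close} with $\mu=1$. For a convex task, $S$ is convex by Lemma~\ref{lem:convex}.

\medskip\noindent\textbf{Step 3}

The test does not identify $\Lambda$, because the disturbance can imitate a change of effectiveness. We therefore look for a member of $S$ which overestimates the authority of the other members as little as possible. To this end we minimize, over $\Lambda^0\in S$, the convex function
\begin{equation}\label{eq:F}
F(\Lambda^0)=\max_{h_D(p)=1}\Big(h_{\Lambda^0}(p)-\inf_{\Lambda'\in S}h_{\Lambda'}(p)\Big).
\end{equation}

\begin{theorem}\label{thm:center}
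Let $S$ be a nonempty convex set of effectiveness matrices, any two of which satisfy \eqref{eq:close}. For every $\kappa>\mu(1-1/N)J$ there is $\Lambda^0\in S$ such that
\begin{equation}\label{eq:center}
h_{\Lambda^0}(p)\le h_{\Lambda'}(p)+\kappa h_D(p)\qquad\text{for all }\Lambda'\in S,\ p\in\R^r.
\end{equation}
\end{theorem}
\begin{proof}
Identify diagonal matrices with vectors. The closure $\bar S$ is compact and convex, and its members still satisfy \eqref{eq:close}. Let $\bar\lambda$ minimize $F$ over $\bar S$. Since $F$ is continuous and \eqref{eq:center} is homogeneous in $p$, it suffices to prove $F(\bar\lambda)\le\mu(1-1/N)J$.

Write $q(p)=(|b_1^Tp|,\dots,|b_m^Tp|)^T$, so that $h_\Lambda(p)=q(p)^T\lambda$. Call $p$ \emph{active} if it attains the maximum in \eqref{eq:F} at $\bar\lambda$. Let $Q$ be the convex hull of the vectors $q(p)$ with $p$ active; it is compact. The expression maximized in \eqref{eq:F} is jointly continuous and is affine in $\Lambda^0$. By Danskin's theorem \cite{Dan67}, the derivative of $F$ at $\bar\lambda$ in the direction $\lambda-\bar\lambda$ equals $\max_{q\in Q}q^T(\lambda-\bar\lambda)$. It is nonnegative for every $\lambda\in\bar S$. The minimax theorem on $Q\times\bar S$ therefore gives $\bar q\in Q$ with
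\begin{equation}\label{eq:normal}
\bar q^T\bar\lambda\le\bar q^T\lambda\qquad\text{for all }\lambda\in\bar S.
\end{equation}

Since $B$ has rank $r$, each active $q(p)$ is nonzero. These vectors are also nonnegative, so $\bar q\ne0$. If $b_j=sb_i$, then $q_j(p)=|s|q_i(p)$ for all $p$. Hence all $q(p)$ lie in a subspace of dimension $N$. By Carath\'eodory's theorem for cones \cite{Roc70}, $\bar q$ is a nonnegative combination of at most $N$ active vectors. Multiplying $\bar q$ by a positive number preserves \eqref{eq:normal}, so we may assume
\[
\bar q=\sum_{k=1}^N\omega_kq(p_k),\qquad \omega_k\ge0,\qquad\sum_{k=1}^N\omega_k=1,\qquad p_k\text{ active}.
\]

Let $\lambda^k$ minimize $q(p_k)^T\lambda$ over $\bar S$, and put $f_{jk}(p)=q(p)^T(\lambda^j-\lambda^k)$. Activity means that $F(\bar\lambda)=q(p_k)^T(\bar\lambda-\lambda^k)$ for each $k$. We average these identities, use \eqref{eq:normal} with $\lambda=\sum_j\omega_j\lambda^j$, and then use $f_{kj}=-f_{jk}$:
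\begin{align*}
F(\bar\lambda)&=\sum_k\omega_kq(p_k)^T(\bar\lambda-\lambda^k)
\le\sum_{j,k}\omega_j\omega_kf_{jk}(p_k)\\
&=\frac12\sum_{j\ne k}\omega_j\omega_k\big(f_{jk}(p_k)-f_{jk}(p_j)\big).
\end{align*}
By Lemma~\ref{lem:lip} and \eqref{eq:J}, each difference in the last sum is at most $2\mu J$. Thus
\[
F(\bar\lambda)\le\mu J\Big(1-\sum_k\omega_k^2\Big)\le\mu J\Big(1-\frac1N\Big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:bank}
It is not necessary to compute all of $\Omega_c$. Any convex subset may replace it in \eqref{eq:S}, and the guarantee below then holds for the matrices in that subset. For example, a finite bank of informed controllers covers, through \eqref{eq:mix}, the convex hull of the matrices for which it was designed.
\end{remark}

\section{Controller design}

This section closes the loop and shows that the resulting guarantee cannot be improved. Both statements concern the following class.

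\begin{definition}
A \emph{blind controller} is a deterministic causal rule that computes $u(t)\in U$ from the state history. It may depend on all problem data except $\Lambda$ and $\bar d$. For every effectiveness matrix and every disturbance in $D$, closed loop solutions are required to exist, and each solution on an interval $[0,T]$ is required to extend to $[0,\infty)$.
\end{definition}

The state history determines the past of $B\Lambda u+\bar d$, so allocators driven by the filter \eqref{eq:filter} are included.

\subsection{Control law}

Given $c$ satisfying \eqref{eq:c}, fix $\kappa$ with $(1-1/N)J<\kappa<c-1$. Run the test of Step 2 on $[0,\tau]$. If $S$ is empty, set $u=0$ afterwards. Otherwise choose $\Lambda^0\in S$ by Theorem~\ref{thm:center}, with $\mu=1$, and take an informed controller $\mathcal K^0$ for $(\Lambda^0,x_0,c)$. Drive the reference model \eqref{eq:model}, from $x_m(0)=x_0$, by
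\begin{equation}\label{eq:v}
v=B\Lambda^0\mathcal K^0(w)+w.
\end{equation}
On $[0,\tau)$ take $w=0$; this part of $x_m$ is computed at time $\tau$. For sampling instants $\tau=t_0<t_1<\cdots$, use on $[t_k,t_{k+1})$
\begin{equation}\label{eq:law}
\hat p=B_v^TPe(t_k),\qquad w=w_k\in\arg\max_{w'\in cD}\hat p^Tw',\qquad u=\phi_{\varepsilon(t)}(\hat p).
\end{equation}
At time $t_k$ the signal $w$ is known up to $t_{k+1}$. By property (i), so is $v$. The closed loop is therefore well defined, one interval at a time.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:plant} and \ref{as:d} hold, let $\mathcal T$ be convex, and let $c>1+(1-1/N)J$. For any $\bar e>0$ and $\beta\in[0,\beta_0]$, the parameters $\tau$, $\varepsilon_0$ and $t_k$ can be chosen, independently of $\mathcal T$ and $x_0$, so that the blind controller \eqref{eq:v}--\eqref{eq:law} has the following property. For every constant effectiveness matrix $\Lambda$, every $x_0\in\mathcal R_c(\Lambda)$ and every disturbance in $D$,
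\begin{equation}\label{eq:main}
x_m\in\mathcal T,\qquad u(t)\in U,\qquad \|x(t)-x_m(t)\|\le\bar e\exp(-\beta t/2)\quad\text{for all }t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Set
\[
\eta=(c-1-\kappa)\min_{\|p\|=1}h_D(p)>0,\qquad
Z=2\sum_{i=1}^m\|b_i\|+(1+c)\max_{d\in D}\|d\|.
\]
Then $\|\zeta\|\le Z$ at all times, including the test. By \eqref{eq:err}, there is $C_1>0$, depending only on $A$, $B_v$ and $Z$, such that $\|e(s)\|\le1$ implies $\|\dot e\|\le C_1$ and $\|\dot p\|\le C_1$ almost everywhere on $[s,s+1]$. Take $R$ and $\varepsilon_0$ as in \eqref{eq:R}, with $\varepsilon_0$ and then $\tau\in(0,1]$ so small that
\begin{equation}\label{eq:param}
R\varepsilon_0\le\lambda_{\min}(P)\min\{1,\bar e^2\},\qquad
\|P\|C_1^2\tau^2\le R\varepsilon_0\exp(-\beta).
\end{equation}
Define
\begin{equation}\label{eq:grid}
t_{k+1}=t_k+\min\{1,\ \exp(-\beta)\varepsilon(t_k)/C_1\}.
\end{equation}
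The steps are bounded below on bounded time intervals, so $t_k\to\infty$.

Let $x_0\in\mathcal R_c(\Lambda)$. Then $\Lambda\in S$, so $S$ is nonempty and \eqref{eq:center} holds with $\Lambda'=\Lambda$. For $t\ge\tau$, the choice of $w$ gives $\hat p^Tw=ch_D(\hat p)$. Consequently
\begin{align*}
\hat p^T(\bar d-v)&\le h_D(\hat p)+h_{\Lambda^0}(\hat p)-ch_D(\hat p)\\
&\le h_\Lambda(\hat p)-(c-1-\kappa)h_D(\hat p)\le h_\Lambda(\hat p)-\eta\|\hat p\|.
\end{align*}
This is the last condition in \eqref{eq:margin}.

We show by induction that $V\le R\varepsilon$ on $[0,t_k]$. Since $e(0)=0$, we have $\|e\|\le C_1\tau$ on $[0,\tau]$, and the case $k=0$ follows from \eqref{eq:param}. If the claim holds for $k$, then $\|e(t_k)\|\le1$ by \eqref{eq:param}. For $t\in[t_k,t_{k+1})$ it follows that
\[
\|\hat p-p(t)\|\le C_1(t_{k+1}-t_k)\le\exp(-\beta)\varepsilon(t_k)\le\varepsilon(t).
\]
Theorem~\ref{thm:follow} applies on $[t_k,t_{k+1}]$ and completes the induction. The error bound in \eqref{eq:main} now follows from \eqref{eq:param}.

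Finally, $w$ is measurable with values in $cD$, and $x_m$ solves \eqref{eq:plant} with effectiveness $\Lambda^0$, input $\mathcal K^0(w)$ and disturbance $w$. Property (ii) gives $x_m\in\mathcal T$. The test inputs and the values of $\phi_\varepsilon$ lie in $U$.
\end{proof}

\begin{corollary}\label{cor:track}
In Theorem~\ref{thm:main}, let $\mathcal T$ consist of the bounded trajectories with $Cx(t)-y_{\rm ref}(t)\to0$, for a given matrix $C$ and reference $y_{\rm ref}$, and let $x_0\in\mathcal R_c(\Lambda)$. If $\beta>0$, the plant state is bounded and $Cx(t)-y_{\rm ref}(t)\to0$. If $\beta=0$, the gain and the sampling period are constant, the state is bounded, and $\limsup_{t\to\infty}\|Cx(t)-y_{\rm ref}(t)\|\le\|C\|\bar e$.
\end{corollary}
\begin{proof}
The task is convex, and both claims follow from \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:var}
Under Assumptions \ref{as:plant} and \ref{as:d}, a blind controller also achieves \eqref{eq:main} in each of the following cases.
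\begin{enumerate}
\item[(a)] The task is arbitrary, $\Lambda$ is constant, $c>3$, and $x_0\in\mathcal R_c(\Lambda)$.
\item[(b)] The task is arbitrary, $\Lambda$ is constant, $\bar d$ has a known Lipschitz constant $L$ on $[0,1]$, $c>1$, and $x_0\in\mathcal R_c(\Lambda)$.
\item[(c)] The task is arbitrary, $\Lambda(t)$ is measurable with a known element-wise lower bound $\underline\Lambda$, $c>1$, and $x_0\in\mathcal R_c(\underline\Lambda)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} needs only $\Lambda^0\in\Omega_c$ and $h_{\Lambda^0}\le h_\Lambda+\kappa h_D$ for a fixed $\kappa<c-1$, and it allows $\tau$ to be decreased. In (a), take any $\Lambda^0\in S$. Lemma~\ref{lem:lip} with $p'=0$ gives $\kappa=2$. In (b), note that $\Sigma=-\Sigma$ and that $\tilde y_\sigma=(y_\sigma-y_{-\sigma})/2$ satisfies $\|\tilde y_\sigma-B\Lambda\sigma\|\le L\tau/2$. Fix $\mu$ with $0<2\mu<c-1$, and take $\tau$ so small that this error lies in $\mu D$. Use $\tilde y_\sigma$ and $\mu D$ in \eqref{eq:S}. Any $\Lambda^0\in S$ then gives $\kappa=2\mu$. In (c), take $\Lambda^0=\underline\Lambda$ and $\kappa=0$; the test can be omitted.
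\end{proof}

\subsection{Bounding the factor from below}

The next theorem shows that the factor in Theorem~\ref{thm:main} comes from the lack of information, and is not particular to the design above.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, let $D$ be $[-1,1]^r$ or the Euclidean unit ball, and let
\[
0<c<1+(1-1/r)J.
\]
There are a plant satisfying Assumption~\ref{as:plant} with $m>r$, an initial state $x_0$, and constant effectiveness matrices $\Lambda^1,\dots,\Lambda^r$ with the following properties.
\begin{enumerate}
\item[(a)] For the task $x(t)\to0$, we have $x_0\in\mathcal R_c(\Lambda^j)$ for every $j$.
\item[(b)] Every blind controller has an unbounded closed loop solution from $x_0$, for some $\Lambda^j$ and some disturbance in $D$.
\end{enumerate}
For the cube, the plant has $N=r$.
\end{theorem}
\begin{proof}
Put $\alpha=J/2$, so that $\alpha=1$ for the cube and $\alpha=1/\sqrt2$ for the ball. Increasing $c$ only strengthens (a), and $1+(1-1/r)J>\sqrt2$. We may therefore assume $c\ge\sqrt2$. Write $p_{-j}$ for $p$ with its $j$th entry set to zero.

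\emph{The actuators.} The matrix $B$ has $r$ main columns $4\mathbf e_1,\dots,4\mathbf e_r$, followed by $r$ separate groups $H_1,\dots,H_r$ of auxiliary columns. For the cube, $H_j$ consists of the vectors $\mathbf e_k$ with $k\ne j$, and so $N=r$. For the ball, $H_j$ consists of the $2^{r-1}$ vectors $2^{1-r}s$ with $s_j=0$ and $s_k=\pm1$ for $k\ne j$. Let $g_j(p)=\sum_{b\in H_j}|b^Tp|$. For the cube, $g_j(p)=\|p_{-j}\|_1$. For the ball, $g_j(p)$ is the mean of $|s^Tp|$ over the signs. The means of $s_ks^Tp$, for $k\neq j$, and of $(s^Tp)^2$ are $p_k$ and $\|p_{-j}\|^2$, so in this case
\begin{equation}\label{eq:g}
\|p_{-j}\|_\infty\le g_j(p)\le\|p_{-j}\|.
\end{equation}

Let $\Lambda^*$ equal $1$ on the main columns and $0$ on the auxiliary ones. Obtain $\Lambda^j$ from $\Lambda^*$ by lowering the $j$th main entry to $1-\alpha/4$ and raising the entries of $H_j$ to $\alpha$. Then
\begin{equation}\label{eq:hj}
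h_{\Lambda^j}(p)=4\|p\|_1-\alpha|p_j|+\alpha g_j(p),\qquad h_{\Lambda^j}(\mathbf e_j)=4-\alpha.
\end{equation}
The set $B(\Lambda^*-\Lambda^j)U$ has support function $\alpha(|p_j|+g_j(p))$. For the cube this equals $\|p\|_1$. For the ball it is at most $\|p\|$, by \eqref{eq:g} and the Cauchy--Schwarz inequality. In both cases,
\begin{equation}\label{eq:hide}
B(\Lambda^*-\Lambda^j)U\subset D.
\end{equation}

For fixed $j$, put $\nu_j=4-\alpha-c$ and $\nu_k=4+\alpha-c$ for $k\ne j$. These numbers are positive because $c<3$. We claim that
\begin{equation}\label{eq:box}
\prod_{k=1}^r[-\nu_k,\nu_k]+cD\subset B\Lambda^jU.
\end{equation}
By \eqref{eq:hj}, this is equivalent to
\[
c\big(\|p\|_1-h_D(p)\big)\ge\alpha\big(\|p_{-j}\|_1-g_j(p)\big)\qquad\text{for all }p.
\]
For the cube, both sides vanish. For the ball, we have $\|p\|\le(\|p\|_1\|p\|_\infty)^{1/2}\le(\|p\|_1+\|p\|_\infty)/2$ and $c/2\ge\alpha$. Hence
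\[
c(\|p\|_1-\|p\|)\ge\alpha(\|p\|_1-\|p\|_\infty)\ge\alpha(\|p_{-j}\|_1-\|p_{-j}\|_\infty),
\]
and \eqref{eq:g} proves the claim.

\emph{The plant.} With state $x=(\xi,z)\in\R\times\R^r$, take the controllable system
\begin{equation}\label{eq:ex}
\dot\xi=a\xi+\sum_{k=1}^rz_k,\qquad \dot z=z+B\Lambda u+\bar d.
\end{equation}
The sum $\nu=\sum_k\nu_k=r(4+\alpha-c)-2\alpha$ does not depend on $j$. The upper bound on $c$ says precisely that $\nu>r(3-\alpha)$. We can therefore choose $a\in(0,1)$ so small that
\begin{equation}\label{eq:xi}
\xi_0=\frac{\nu(1-a)}{a(1+a)(1+a^2)}\qquad\text{satisfies}\qquad a\xi_0>r(3-\alpha).
\end{equation}
Let $x_0=(\xi_0,0)$.

\emph{Proof of (a).} Fix $j$ and define
\[
v_k(t)=\nu_k\Big(\exp(-a^2t)-\frac{2\exp(-t)}{1+a^2}\Big).
\]
Since $a<1$, the bracket lies in $[-1,1]$. By \eqref{eq:box}, for every $w(t)\in cD$ there is $u(t)\in U$ with $B\Lambda^ju(t)+w(t)=v(t)$. The solution of least norm is a measurable choice, and it satisfies (i). Substitution in \eqref{eq:ex} verifies that the trajectory from $x_0$ is
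\[
z_k(t)=-\nu_k\frac{\exp(-a^2t)-\exp(-t)}{1+a^2},\qquad
\xi(t)=\frac{\nu}{1+a^2}\Big(\frac{\exp(-a^2t)}{a+a^2}-\frac{\exp(-t)}{1+a}\Big).
\]
It tends to zero.

\emph{Proof of (b).} Fix a blind controller, and take a closed loop solution $(x,u)$ from $x_0$ for $\Lambda=\Lambda^*$ and $\bar d=0$. For each $j$, the same pair is a closed loop solution for $\Lambda^j$ with the disturbance $\bar d^j=B(\Lambda^*-\Lambda^j)u$. This disturbance lies in $D$ by \eqref{eq:hide}.

Suppose first that $|z_j(t)|\le3-\alpha$ for all $j$ and $t$. Then $\dot\xi\ge a\xi-r(3-\alpha)$, and \eqref{eq:xi} gives $\xi(t)\to\infty$. This proves (b) with $\Lambda^1$ and $\bar d^1$.

Otherwise, $|z_j(T)|>3-\alpha$ for some $j$ and $T$. Take $\Lambda=\Lambda^j$. Use the disturbance $\bar d^j$ until time $T$ and $s\mathbf e_j\in D$ afterwards, where $s=\sign z_j(T)$. By \eqref{eq:hj}, any continuation of the solution beyond $T$ satisfies
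\[
s\dot z_j\ge sz_j-(4-\alpha)+1=sz_j-(3-\alpha).
\]
Hence $sz_j(t)\to\infty$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For a class of problems satisfying Assumptions \ref{as:plant} and \ref{as:d}, call $c$ \emph{sufficient} if each problem in the class has a blind controller that achieves $x(t)\to0$ for all constant $\Lambda$, all disturbances in $D$, and all $x_0$ in the set $\mathcal R_c(\Lambda)$ of this task. The infimum of the sufficient factors is
\begin{enumerate}
\item[(a)] $3-2/N$ for the class with $N\ge2$ actuator directions and arbitrary $D$;
\item[(b)] $1+\sqrt2$ for the class in which $D$ is a Euclidean ball and the dimensions are arbitrary.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:track} with $C=I$, $y_{\rm ref}=0$ and $\beta>0$, using $J\le2$ and $J\le\sqrt2$, respectively. For the lower bounds, apply Theorem~\ref{thm:lower} to the cube with $r=N$, and to the ball with $r\to\infty$.
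\end{proof}

\begin{remark}
The obstruction is present under the structural assumptions of \cite[Section 5]{TYK19}. In the coordinates $\tilde z_k=z_k+\xi$, the plant \eqref{eq:ex} still has $B_v=[0\ \ I_r]^T$. Its internal dynamics $\dot\xi=(a-r)\xi+\sum_k\tilde z_k$ are stable.
\end{remark}

\begin{remark}
Corollary~\ref{cor:sharp} concerns classes of plants, and a particular plant may admit a smaller factor. We do not decide whether the infimum in (a) is attained.
\end{remark}

\section{APPLICATION EXAMPLE}

The following comparison is analytical. For the ADMIRE aircraft model \cite{Har05}, as used in \cite{TYK19} and without actuator lag, the moments produced by the canard, the two elevons and the rudder are
\[
v=\begin{bmatrix}0&-4.2423&4.2423&1.4871\\1.6532&-1.2735&-1.2735&0.0024\\0&-0.2805&0.2805&-0.8823\end{bmatrix}
\begin{bmatrix}u_c\\u_{re}\\u_{le}\\u_r\end{bmatrix}.
\]
Deflections are in radians here. The elevons and the rudder are limited to $\pm\pi/6$, and we restrict the canard to its symmetric range of $\pm25^\circ$.

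The design in \cite{TYK19} has $M_1=M_2=1.4$ and $M_3=0.3$. The constants $\gamma_{B_i}=\|\mathrm{row}_i(B)\|\,\|B^T(BB^T)^{-1}\|$ in its Theorem 4 are at least one, so its threshold satisfies $\gamma\ge1-0.3/1.4>0.78$. That theorem thus requires every actuator to retain more than $78\%$ of its effectiveness, although the simulations in \cite{TYK19} tolerate larger losses.

Take $D=[-0.1,0.1]^3$ and the task $x(t)\to0$. Since $N=4$ and $J=2$, the value $c=2.6$ satisfies \eqref{eq:c}. Solving the three equations above with $u_c=0$ gives
\[
|u_{re}|,\ |u_{le}|\le0.68\|v\|_\infty,\qquad |u_r|\le1.09\|v\|_\infty.
\]
Now $0.68\cdot0.26<0.35\,\pi/6$ and $1.09\cdot0.26<0.55\,\pi/6$. Hence $cD$ lies in the interior of the attainable set whenever both elevons retain $35\%$ and the rudder retains $55\%$ of their effectiveness, even if the canard is lost. For these faults, an informed controller can cancel $w$ and add a stabilizing linear feedback near the origin. Thus $\mathcal R_c(\Lambda)$ contains a neighborhood of the origin. The controller of Theorem~\ref{thm:main}, with $\beta>0$, gives convergence from all of $\mathcal R_c(\Lambda)$ without being told which fault is present.

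\section{SUMMARY}

For saturated linear plants with measured state and matched bounded disturbances, the cost of an unknown constant actuator effectiveness is at most a constant factor in the disturbance bound. A short test, a centrally chosen reference model and a fixed allocation law reproduce, to any accuracy, every convex guarantee available with known effectiveness against the enlarged disturbance. For deterministic controllers, the optimal worst case factor is $3-2/N$ with $N\ge2$ actuator directions, and $1+\sqrt2$ with Euclidean disturbance bounds.

\appendix
\section{Controller design procedure}

\noindent\textbf{Step 1-} Compute $N$, $J$ and $\Sigma$. Select $c$ and $\kappa$ with $(1-1/N)J<\kappa<c-1$.

\noindent\textbf{Step 2-} Design informed controllers for the disturbance set $cD$, on $\Omega_c$ or on a convex subset of it (Remark~\ref{rem:bank}).

\noindent\textbf{Step 3-} Solve the Riccati equation and select $\bar e$ and $\beta$. Obtain $\varepsilon_0$, $\tau$ and the sampling instants from \eqref{eq:R}, \eqref{eq:param} and \eqref{eq:grid}.

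\noindent\textbf{Step 4-} Apply the test inputs on $[0,\tau]$ and form the set \eqref{eq:S}.

\noindent\textbf{Step 5-} Find $\Lambda^0\in S$ with $F(\Lambda^0)\le\kappa$. This is a convex feasibility problem.

\noindent\textbf{Step 6-} Run the reference model \eqref{eq:model}, \eqref{eq:v} together with the allocation law \eqref{eq:law}.

\end{document}
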